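# The Limits of Early Stopping in Regularization-Based Continual Learning: a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization-based continual learning replaces each past loss by a quadratic approximation and continues gradient descent from the current weights. Yin et al. (2020) bound the resulting excess loss through the Hessian error $\delta$ and the distances that the weights travel, and they suggest early stopping and learning rate decay as remedies. We determine how much these remedies can achieve.

Suppose that the $K$ tasks are convex and $\mu$-smooth, and that every task and every running average of tasks has a minimizer within distance $D$ of the initialization. One might hope for excess loss $O(\delta D^2)$ after every task. We show that no schedule of learning rates and stopping times achieves this in the worst case, even with advance knowledge of all tasks. For quadratic tasks, the best achievable error is $\Theta(\delta D^2K/\log^2K)$ when $K\le\sqrt{\mu/\delta}$. It is $\Theta(\sqrt{\delta\mu}\,D^2)$ when $K$ is any fixed larger power of $\mu/\delta$. The same law holds up to logarithms for non-quadratic tasks, even with exact Hessians. Restarting gradient descent at every task removes the dependence on $K$.

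## 1 Introduction

A model trained on a sequence of tasks tends to lose what it learned earlier. Regularization-based methods counter this by keeping a quadratic penalty for each finished task (Kirkpatrick et al., 2017; Ritter et al., 2018). Yin et al. (2020) interpret the penalty as a second-order Taylor expansion with an inexact Hessian. For convex losses they prove convergence up to an error floor of the form
$$\delta\cdot(\text{distance})^2+\rho\cdot(\text{distance})^3,$$
where $\delta$ is the Hessian error and $\rho$ is the Lipschitz constant of the Hessians.

The distances in this bound involve the expansion points, which the algorithm itself produces. The bound therefore does not say whether similar tasks lead to a small error. Yin et al. point to two ways of controlling the error: stopping early and lowering the learning rate. We ask whether the best use of these tools turns their bound into $O(\delta D^2+\rho D^3)$, where $D$ depends only on the tasks.

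It does not. To stay accurate, the learner must keep training on small conflicts between tasks. The same gradient steps let the approximation error grow along other directions. Our contributions are as follows.

- For quadratic tasks and polynomially long sequences, we determine the error of the best schedule up to a constant factor. It grows like $K/\log^2K$ and saturates at $\sqrt{\delta\mu}\,D^2$. In the saturated regime, halving the error requires Hessians that are four times as accurate.
- For general convex tasks, we determine the best error up to logarithmic factors. Exact Hessians do not remove the obstruction.
- The lower bounds hold for schedules chosen with knowledge of the whole sequence. The upper bounds are attained by an online stopping rule.
- The floor $O(\delta D^2+\rho D^3)$ is attainable if gradient descent is restarted at every task, or if the tasks share a minimizer.

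**Notation.** We write $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ for the Euclidean and operator norms. Inequalities between vectors are coordinatewise. Logarithms are natural, and $c,C$ denote positive absolute constants.

## 2 Related Work

**Quadratic regularization.** The closest work is Yin et al. (2020), whose algorithm and regularity assumptions we adopt. Their negative result concerns a single gradient step with two tasks. In linear models, Evron et al. (2022) bound worst-case forgetting without regularization, and Evron et al. (2023) show that exact Hessian penalties prevent forgetting in jointly realizable regression. Heckel (2022) gives instances on which Elastic Weight Consolidation fails. Li et al. (2023) and Zhao et al. (2024) study statistical risk, and the latter relate quadratic penalties to early stopping.

**Schedules and warm starts.** Levinstein et al. (2025) obtain optimal rates for randomly ordered, jointly realizable regression by scheduling a step budget or an isotropic penalty. Cai and Diakonikolas (2024) and Karpel and Soudry (2026) study related tuning questions. These works do not optimize a schedule on top of accumulated inexact Taylor models, and we know of no earlier lower bound against all such schedules. Mavrothalassitis et al. (2024) also require accuracy after every task, but retain access to old gradients. Ash and Adams (2020) observe that warm starts can hurt the generalization of neural networks. The gap that we prove concerns convex optimization.

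**Proof techniques.** Our stopping rule is a form of the discrepancy principle (Engl et al., 1996), and its analysis starts from Fejér monotonicity (Bauschke and Combettes, 2011). Lemma 5 is an analogue, for a monotone sequence of matrices, of the path length bound of Gupta et al. (2021) for one quadratic. The lower bounds use the comparison principle for order-preserving dynamics (Smith, 1995). We prove the versions that we need.

## 3 Problem Formulation

An *instance* consists of a dimension $d$, losses $L_1,\dots,L_K:\mathbb R^d\to\mathbb R$, and symmetric Hessian estimates $H_k(w)$. The learner starts at $\hat w_0=0$ and ends task $k$ at a point $\hat w_k$, which we call its *anchor*. It then sets $H_k=H_k(\hat w_k)$ and stores
$$Q_k(w)=L_k(\hat w_k)+\langle\nabla L_k(\hat w_k),w-\hat w_k\rangle+\tfrac12(w-\hat w_k)^\top H_k(w-\hat w_k).$$
The true and surrogate objectives during task $k$ are
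$$F_k=\frac1k\sum_{j\le k}L_j,\qquad \widetilde F_k=\frac1k\Big(\sum_{j<k}Q_j+L_k\Big).$$
As in Section 4 of Yin et al. (2020), the goal is a small average loss after every task. We write $F_k^*=\min F_k$ and
$$\mathrm{err}_k=F_k(\hat w_k)-F_k^*.$$

The first two assumptions are those of their convex analysis.

**Assumption 1.** Each $L_k$ is twice differentiable, with $0\preceq\nabla^2L_k(w)\preceq\mu I$ and $\|\nabla^2L_k(w)-\nabla^2L_k(w')\|\le\rho\|w-w'\|$ for all $w,w'$.

**Assumption 2.** For all $k$ and $w$, $0\preceq H_k(w)\preceq\mu I$ and $\|H_k(w)-\nabla^2L_k(w)\|\le\delta$.

The third expresses task similarity: neither single-task training nor joint training ever needs to travel far.

**Assumption 3.** Each $L_k$ and each $F_k$ has a global minimizer in $B=\{w:\|w\|\le D\}$.

## 4 Training Schedules and a Threshold Rule

On task $k$, the learner starts from $\hat w_{k-1}$ and performs updates
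$$w^+=w-\eta\nabla\widetilde F_k(w).\tag{1}$$
A *schedule* gives, for each task, a finite and possibly empty list of learning rates $\eta\in[0,2/\mu]$. This range contains every rate allowed in the theorems of Yin et al. We study
$$\mathcal E_K=\sup_{\text{instances}}\ \inf_{\text{schedules}}\ \max_{k\in[K]}\mathrm{err}_k,$$
where the instances satisfy Assumptions 1–3. The schedule is chosen after the instance. A lower bound on $\mathcal E_K$ therefore covers adaptive and randomized rules, including rules that monitor the true losses of old tasks.

Our upper bounds use the following online rule.

**Definition 1 (threshold rule).** Fix a tolerance $0<\varepsilon\le\mu D^2$ and put $\tau_k=\varepsilon+\min_B\widetilde F_k$. While $\widetilde F_k(w)>\tau_k$, apply (1) with $\eta=1/\mu$. If a step would end below $\tau_k$, shorten it so that it ends exactly at $\tau_k$. For $\varepsilon>\mu D^2$, the rule takes no steps, which gives $\mathrm{err}_k\le\mu D^2/2$.

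For $\eta\le1/\mu$, smoothness gives $\widetilde F_k(w)-\widetilde F_k(w^+)\ge\frac\eta2\|\nabla\widetilde F_k(w)\|^2$. Expanding the square and using convexity, we obtain
$$\|w^+-y\|^2\le\|w-y\|^2-2\eta\big(\widetilde F_k(w^+)-\widetilde F_k(y)\big)\quad\text{for all }y.\tag{2}$$
Every step of the rule has $\widetilde F_k(w^+)\ge\tau_k$. Taking $y\in\arg\min_B\widetilde F_k$ in (2) shows that the rule stops on each task.

## 5 Optimization Analysis

Informally, two effects determine $\mathcal E_K$. We measure training time by the sum of the learning rates.

(i) *Forced training.* A task can create excess loss of order $\varepsilon$ in a new direction of curvature $\varepsilon/D^2$. Removing it takes time about $D^2/\varepsilon$. An opposite task then returns the joint minimizer to the origin, so this can be repeated.

(ii) *Amplification.* Overestimated curvature holds a coordinate near its anchor after the true minimizer has left. Given enough training time, a later task transfers a multiple of this displacement to another coordinate.

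With $n\approx\log K$ stages, each stage accumulates averaged spurious curvature $\delta/n$, and so needs time $n/\delta$. Its tasks force time $(K/n)D^2/\varepsilon$. These balance at $\varepsilon\approx\delta D^2K/\log^2K$. In a long sequence, only about $\mu D^2/\varepsilon$ conflicts fit into each doubling of $k$, and the balance moves to $\varepsilon\approx\sqrt{\delta\mu}\,D^2$. The results below make this precise.

### 5.1 Tight Bounds for Quadratic Tasks

Let $\kappa=\mu/\delta$ and
$$\Psi(K,\kappa)=\frac{\sqrt\kappa}{\log K}\,\log\Big(1+\frac{K}{\sqrt\kappa\,\log K}\Big).$$

**Theorem 1 (quadratic).** *Let $\rho=0$, $0<\delta\le\mu/2$ and $K\ge3$. Then*
$$\mathcal E_K\ge c\,\delta D^2\,\Psi(K,\kappa).$$
*Conversely, for each $p\ge1$ there is a constant $C_p$ such that, if $K\le\kappa^p$, the threshold rule with $\varepsilon=C_p\delta D^2\Psi(K,\kappa)$ has $\max_k\mathrm{err}_k\le2\varepsilon$ on every instance.*

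The proof is in Appendix A. In particular,
$$\mathcal E_K=\begin{cases}\Theta\big(\delta D^2K/\log^2K\big),&K\le\sqrt\kappa,\\[2pt] \Theta_a\big(\sqrt{\delta\mu}\,D^2\big),&K=\kappa^a\text{ with }a>1/2\text{ fixed}.\end{cases}$$
Thus the distances in the floor of Yin et al. cannot be replaced by $O(D)$ under any schedule. The hard instances are least-squares problems of rank at most one, in dimension at most $K$. Each Hessian estimate is exact or overstates one diagonal entry by $\delta$.

The nearly linear growth persists if the learner is allowed to sacrifice some tasks.

**Proposition 1.** *There is an absolute constant $K_0$ such that, for $K_0\le K\le\sqrt\kappa$, some quadratic instance forces every schedule to have*
$$\frac1K\sum_{k=1}^K\mathrm{err}_k\ge c\,\frac{\delta D^2K}{\log^3K}.$$

The proof is in Appendix C.

### 5.2 General Convex Tasks

For non-quadratic tasks, a Hessian that is exact at its anchor becomes inaccurate as the weights move. This has the same effect as an estimation error of size $\rho D$.

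**Theorem 2 (convex).** *Let $K\ge3$ and $\bar\delta=\delta+\rho D\in(0,\mu/2]$, and put $\Phi=D^2\min\{\bar\delta K,\sqrt{\bar\delta\mu}\}$. Then*
$$\frac{c\,\Phi}{\log^2K}\le\mathcal E_K\le C\,\Phi\log^{5/4}K,$$
*and the threshold rule attains the upper bound. With exact Hessians, that is, when $\delta=0$, the lower bound improves to*
$$\mathcal E_K\ge c\min\{\rho D^3K,\ \sqrt{\rho\mu}\,D^{5/2}\}.$$

The proof is in Appendix B. The only non-quadratic losses in the construction are smoothed squared hinges.

### 5.3 When the Small Floor Is Attainable

The lower bounds need both warm starts and conflict between tasks.

**Proposition 2.** *Suppose that Assumptions 1–3 hold and $\delta+\rho>0$.*

*(a) Restart each task at $0$ and take $\lfloor\mu/(4\delta+8\rho D)\rfloor$ steps (1) with $\eta=1/\mu$. Then $\mathrm{err}_k\le40\delta D^2+80\rho D^3$ for all $k$.*

*(b) If the tasks have a common minimizer in $B$, the threshold rule with $\varepsilon=16\delta D^2+22\rho D^3$ has $\mathrm{err}_k\le2\varepsilon$ for all $k$.*

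The proof is in Appendix D. The restarted learner also stores only one inexact Taylor model per task. The growth in Theorems 1 and 2 is therefore a cost of continuing from the previous weights.

## 6 Conclusions

We characterized what early stopping and learning rate schedules can achieve in the loss approximation framework. They keep the error bounded, but on long sequences the best bound scales with the square root of the Hessian error. Restarting restores linear scaling.

These results concern the unprojected update (1), worst-case task orders and worst-case estimates within Assumption 2. The constants are not optimized, and the threshold rule needs the problem parameters and the value $\min_B\widetilde F_k$. The exact logarithmic factors remain open for $\rho>0$ and for $K$ superpolynomial in $\mu/\delta$.

## References

- J. T. Ash and R. P. Adams. On warm-starting neural network training. *NeurIPS*, 2020.
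- H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.
- X. Cai and J. Diakonikolas. Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873, 2024.
- H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- I. Evron et al. Continual learning in linear classification on separable data. *ICML*, 2023.
- C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.
- R. Heckel. Provable continual learning via sketched Jacobian approximations. *AISTATS*, 2022.
- G. Karpel and D. Soudry. Optimal explicit and implicit regularization strengths in high-dimensional continual linear regression. arXiv:2610.20804, 2026.
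- J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.
- R. Levinstein et al. Optimal rates in continual linear regression via increasing regularization. *NeurIPS*, 2025.
- H. Li, J. Wu, and V. Braverman. Fixed design analysis of regularization-based continual learning. arXiv:2303.10263, 2023.
- I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, and V. Cevher. Efficient continual finite-sum minimization. *ICLR*, 2024.
- H. Ritter, A. Botev, and D. Barber. Online structured Laplace approximations for overcoming catastrophic forgetting. *NeurIPS*, 2018.
- H. L. Smith. *Monotone Dynamical Systems*. AMS, 1995.
- D. Yin, M. Farajtabar, A. Li, N. Levine, and A. Mott. Optimization and generalization of regularization-based continual learning: a loss approximation viewpoint. arXiv, 2020.
- X. Zhao, H. Wang, W. Huang, and W. Lin. A statistical theory of regularization-based continual learning. *ICML*, 2024.

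# Appendix

Replacing $L_k(w)$ by $D^{-2}L_k(Dw)$ preserves $\mu$, $\delta$ and the learning rates. It replaces $\rho$ by $\rho D$ and divides the errors by $D^2$. We therefore take $D=1$ throughout. We write $\ell=\log K\ge1$ and let $u_k\in B$ minimize $F_k$. Appending zero tasks shows that $\mathcal E_K$ is nondecreasing in $K$.

## A Proof of Theorem 1

We state four lemmas and deduce the theorem. The lemmas are proved in the subsections that follow. Both bounds are governed by
$$\Gamma(\delta,\varepsilon)=\frac{\sqrt{\delta\mu}}{\varepsilon}\log\Big(1+\sqrt{K\varepsilon/\mu}\Big).$$

**Lemma 1.** *Let $K\ge3$, $\kappa\ge2$ and $\Psi=\Psi(K,\kappa)$.*

*(a) $\Psi$ increases with $\kappa$, and $(\log2)\min\{K,\sqrt\kappa\}/\ell^2\le\Psi\le\min\{K,\sqrt\kappa\}$.*

*(b) $\Gamma(\delta,a\delta\Psi)\le\ell/\sqrt a$ for $a\ge1$, and $\Gamma(\delta,a\delta\Psi)\ge\ell/(2\sqrt a)$ for $0<a\le1$.*

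*(c) $\Psi(\lfloor\kappa\rfloor,\kappa)\ge c\sqrt\kappa$ for $\kappa\ge3$.*

**Lemma 2.** *If $\delta\le\mu/2$, then $\mathcal E_2\ge\delta/16$. If $\rho\le\mu/2$, then $\mathcal E_2\ge\rho/512$.*

**The hard instance.** The parameters are a tolerance $\varepsilon$, a number of stages $n$, weights $0<h_0\le\dots\le h_n\le\mu/4$, positive integers $m_i$, and deadlines $\bar k_i$. For $i\in[n]$ put
$$r_i=4^{i-2},\quad g_i=\frac{h_{i-1}}{1024},\quad b_i=32\varepsilon\bar k_i,\quad J_i=\Big\lceil\frac{2b_i}{g_i}\Big\rceil,\quad q_i=\Big\lceil\frac{2b_i}{\mu}\Big\rceil.$$
There are coordinates $x_1,\dots,x_n$, and one further coordinate for each round defined below. Hessian estimates are exact unless stated otherwise. Stage $i$ has three parts.

1. *Pull.* Present one task: $\frac{g_1}2(x_1-\frac12)^2$ if $i=1$, and $\frac{g_i}2(x_i-32x_{i-1})^2$ if $i\ge2$.

2. *Wait.* Present $J_i$ rounds. A round uses a fresh coordinate $z$. It consists of $q_i$ copies of $\frac{b_i}{2q_i}(z-\frac12)^2$ followed by $q_i$ copies of $\frac{b_i}{2q_i}(z+\frac12)^2$. A schedule *passes* the round if its error after the first $q_i$ tasks is at most $\varepsilon$.

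3. *Pin.* Present $m_i$ identical tasks, in one of two versions.
   - *Version A* requires $h_i=\delta m_i$ and $\delta\le\mu/2$. The loss is zero. The Hessian estimate has entry $\delta$ at $(x_i,x_i)$ and is zero elsewhere.
   - *Version B* requires $h_i\le2h_{i-1}$ and $m_i\ge2^{10}h_i/(\rho r_i)$. The loss is $(h_i/m_i)\varphi_i(x_i)$. With $\alpha=2^{-11}$, the $C^2$ function $\varphi_i$ vanishes up to $(1-2\alpha)r_i$. Its second derivative then rises linearly to $1$ at $r_i$ and stays at $1$.

Stage 1 ends with the extra *cancelling task* $\frac{g_1}2(x_1+\frac12)^2$. Stage $n$ ends with the extra *test task* $\frac{h_n}2x_n^2$, which comes last.

**Lemma 3.** *This instance satisfies Assumptions 1–3, with $\rho=0$ in Version A and $\delta=0$ in Version B. Suppose that it has at most $K$ tasks and that stage $i$ ends by task $\bar k_i$ for each $i$. If a schedule passes at least $J_i$ rounds in every stage $i$, its error after the test task is at least*
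$$\frac{h_n16^{n-3}}{2K}.$$
*The same holds if the waits contain additional rounds.*

**Lemma 4.** *Let $0<\varepsilon\le\mu$ and $\delta'=\delta+4\rho R>0$. Suppose that*
$$800\,\delta'R^2\le\varepsilon\qquad\text{and}\qquad R\ge8\sqrt\ell\,\exp\big(141\,\Gamma(\delta',\varepsilon)\big).\tag{3}$$
*Then the threshold rule has $\|\hat w_k\|\le R$ and $\mathrm{err}_k\le2\varepsilon$ for all $k\in[K]$.*

**Lower bound.** First suppose that $K\le\kappa$. Set
$$C_0=2^{28},\qquad N=\frac{\Psi}{(10C_0)^2},\qquad\varepsilon=\delta N.$$
If $N<1$, Lemma 2 suffices, so assume $N\ge1$. Define
$$\lambda(k)=\sqrt{kN}+\frac{kN}{\sqrt\kappa},\qquad k_0=4C_0^2N,\qquad k_i=k_{i-1}+C_0\lambda(k_{i-1}).$$
Lemma 1(a) gives $N\le\sqrt\kappa/(2C_0)$. Hence $C_0\lambda(k)\le k$ for $k\ge k_0$. It follows that $k_i\le2k_{i-1}$ and $\lambda(k_i)\le2\lambda(k_{i-1})$.

Use Version A with
$$n=4+\lceil\ell\rceil,\quad m_i=\lceil\lambda(k_{i-1})\rceil,\quad h_i=\delta m_i,\quad h_0=h_1,\quad\bar k_i=2k_{i-1}.$$
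To count the tasks of stage $i$, write $k=k_{i-1}$ and $\lambda=\lambda(k)\in[1,k]$. Since $b_i=64\delta Nk$ and $g_i\ge\delta\lambda/2048$,
$$J_i\le2^{19}Nk/\lambda,\qquad2q_i\le2^8(1+Nk/\kappa).$$
As $Nk(1+Nk/\kappa)\le\lambda^2$, the stage has at most $2^{27}\lambda+2\lambda+3\le C_0\lambda$ tasks. So stage $i$ ends by task $k_i\le\bar k_i$.

Because $\lambda$ is increasing, and by Lemma 1(b),
$$\int_0^{k_n}\frac{dk}{\lambda(k)}\le4C_0+nC_0\le10C_0\ell\le2\Gamma(\delta,\varepsilon)=\int_0^K\frac{dk}{\lambda(k)}.$$
Thus $k_n\le K$. Also $h_n\le2\delta K/C_0\le\mu/4$, so Lemma 3 applies. A schedule that fails a round has error above $\varepsilon$. One that passes every round has test error at least $\delta16^{1+\ell}/(2K)\ge8\delta K>\varepsilon$. Hence $\mathcal E_K\ge\varepsilon$.

For $K>\kappa\ge3$, use $\mathcal E_K\ge\mathcal E_{\lfloor\kappa\rfloor}$ and parts (a) and (c) of Lemma 1. For $\kappa<3$, use Lemma 2 and $\Psi\le\sqrt3$.

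**Upper bound.** Let $\varepsilon=C_p\delta\Psi$. We may assume $\varepsilon\le\mu$. Take $R=\sqrt{C_p\Psi/800}$. By Lemma 1(b), condition (3) holds if
$$C_p\Psi\ge51200\,\ell\,K^{282/\sqrt{C_p}}.$$
Monotonicity in $\kappa$ and $\sqrt K\ge\ell$ give
$$\Psi\ge\Psi(K,K^{1/p})\ge(\log2)K^{1/(2p)}/\ell.$$
So the condition holds for all $K\ge3$ once $C_p$ is large enough. Lemma 4 finishes the proof. ∎

### A.1 Proof of Lemma 1

Put $q=K/(\sqrt\kappa\,\ell)$.

For (a), the function $t\mapsto t\log(1+b/t)$ is increasing for $b>0$. The bounds follow from $(\log2)\min\{1,q\}\le\log(1+q)\le q$ and $1+q\le K$.

For (b), substitution gives
$$\Gamma(\delta,\delta\Psi)=\ell\,\frac{\log\big(1+\sqrt{q\log(1+q)}\big)}{\log(1+q)}.$$
From $q/(1+q)\le\log(1+q)\le q$ we get $\sqrt{1+q}-1\le\sqrt{q\log(1+q)}\le q$. Hence $\ell/2\le\Gamma(\delta,\delta\Psi)\le\ell$. Since $\log(1+t)/t$ decreases, $\sqrt\varepsilon\,\Gamma(\delta,\varepsilon)$ decreases in $\varepsilon$. This gives both claims.

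For (c), let $K=\lfloor\kappa\rfloor$. Then $\Psi(K,\kappa)\ge\Psi(K,K)$. The ratio $\Psi(K,K)/\sqrt K$ is positive and tends to $1/2$, so it is bounded away from zero. ∎

### A.2 Proof of Lemma 2

Work in one dimension. For the first claim, take $L_1=0$, $H_1=\delta$ and $L_2=\frac\delta2(w-1)^2$. Then $\hat w_1=0$ and $\widetilde F_2'(w)=\delta(w-\frac12)$. Since $\eta\delta\le1$, all iterates lie in $[0,\frac12]$. Thus $\mathrm{err}_2\ge\delta/16$.

For the second, use exact Hessians. Let $L_1(0)=L_1'(0)=0$, $L_1''(w)=\rho\max\{1-|w|,0\}$ and $L_2=\frac\rho2(w-1)^2$. The iterates again lie in $[0,\frac12]$. On $[0,1]$ we have $F_2'(w)=\frac\rho2(2w-\frac{w^2}2-1)$. So $F_2$ has a minimizer in $[0,1]$, and $|F_2'(\hat w_2)|\ge\rho/16$. As $F_2$ is $\rho$-smooth, $\mathrm{err}_2\ge(\rho/16)^2/(2\rho)=\rho/512$. ∎

### A.3 Proof of Lemma 3

**The assumptions.** All Hessians and estimates lie between $0$ and $\frac\mu2I$. In Version B, a pin task has Hessian Lipschitz constant $2^{10}h_i/(m_ir_i)\le\rho$. Every task has a minimizer of norm at most $\frac12$.

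Each $F_k$ is a sum of a function of $x$ and functions of the individual round coordinates. A finished round is minimized at $z=0$. At most one round is unfinished, and its minimizer is in $[0,\frac12]$.

Before the cancelling task, the $x$-part involves only $x_1$ and has a minimizer in $[0,\frac12]$. From then on it is minimized at $x=0$. Indeed, the first pull and the cancelling task sum to $g_1x_1^2$ plus a constant, and all other terms are nonnegative and vanish at $0$. Assumption 3 follows.

**Passing a round takes time.** A step on task $k$ is a gradient step of size $s=\eta/k$ on $S_k=k\widetilde F_k$. It satisfies $0\preceq s\nabla^2S_k\preceq I$.

In a round of stage $i$, the coordinate $z$ starts at $0$. During the first half, the $z$-part of $S_k$ is $\frac{b'}2(z-\frac12)^2$ with $b'\le b_i$. At the midpoint, therefore,
$$\tfrac12-z=\tfrac12\prod(1-sb')\ge\tfrac12\Big(1-b_i\sum s\Big),$$
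where the product and sum run over the steps of that half. If $\sum s<1/(2b_i)$, the error exceeds $b_i/(32\bar k_i)=\varepsilon$. Passing $J_i$ rounds thus implies
$$\sum_{\text{steps in wait }i}s\ge\frac{J_i}{2b_i}\ge\frac1{g_i}.\tag{4}$$

**Comparison principle.** The off-diagonal entries of $\nabla_x^2S_k$ are nonpositive, and its diagonal entries are at most $1/s$. So the map $x\mapsto x-s\nabla_xS_k(x)$ has an entrywise nonnegative Jacobian and preserves order. Call $a$ a *barrier* for task $k$ if $\nabla_xS_k(a)\le0$. If $x\ge a$ before a step and $a$ is a barrier, then $x\ge a$ after it.

Let $a^{(i)}=(r_1/4,\dots,r_i/4,0,\dots,0)$. We prove by induction on $i$ that every pin anchor of stage $i$ has $x_i\ge r_i$, and that $x\ge a^{(i)}$ at the end of stage $i$. In Version B, we use the fact that the Taylor model of $\varphi_i$ at any point of $[r_i,\infty)$ has derivative $x_i-(1-\alpha)r_i$.

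Suppose that the pins of stage $j$ are finished and their anchors have $x_j\ge r_j$. Let $a\ge0$ agree with $a^{(j)}$ in its first $j$ coordinates. Then for every later task $k$,
$$\partial_{x_j}S_k(a)\le0.\tag{5}$$
To see this, we add three contributions.

- The pins of stage $j$ contribute at most $-h_jr_j/2$, in either version.
- For $j\ge2$, pull $j$ contributes $g_j(r_j/4-2r_j)\le0$. For $j=1$, the pull and the cancelling task contribute $g_1r_1/2\le h_1r_1/4$.
- Pull $j+1$, if present, contributes at most $1024g_{j+1}r_j/4=h_jr_j/4$. For $j=n$, the test task contributes $h_nr_n/4$ instead.

**The induction step.** Stage $i$ starts with $x\ge a^{(i-1)}$. During its pull and wait, $\partial_{x_i}S_k(a^{(i-1)})=-2g_ir_i$, and later $x$-coordinates do not appear. By (5), $a^{(i-1)}$ is a barrier. Each step therefore satisfies
$$x_i^+\ge(1-sg_i)x_i+2sg_ir_i.$$
By (4), the wait ends with $x_i\ge2r_i(1-e^{-1})\ge r_i$.

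Now let $a$ be $a^{(i-1)}$ with its $i$-th coordinate raised to $r_i$. We check, one pin task at a time, that $a$ is a barrier. Earlier coordinates are covered by (5). The pull contributes $-g_ir_i$ to $\partial_{x_i}S_k(a)$. Since the previous pin anchors have $x_i\ge r_i$, the pins so far contribute at most $0$ in Version A. In Version B they contribute at most $\alpha h_ir_i\le g_ir_i$. So $a$ is a barrier, and the next anchor also has $x_i\ge r_i$.

After the pins, $x\ge a\ge a^{(i)}$. By (5), the cancelling and test tasks preserve $x\ge a^{(i)}$. This completes the induction.

After the test task, $x_n\ge r_n/4=4^{n-3}$. The sum of all earlier losses is minimized at $0$, as is the test loss. The error is therefore at least $h_nx_n^2/(2K)\ge h_n16^{n-3}/(2K)$. ∎

### A.4 Proof of Lemma 4

We use the following path length bound, proved in Appendix A.5.

**Lemma 5.** *Let $A_0\succeq\dots\succeq A_{n-1}\succeq0$, and let $s_i\ge0$ satisfy $s_iA_i\preceq I$. Let $v_0$ be a unit vector with $v_0^\top A_0v_0\le a$, where $a>0$, and put $v_{i+1}=(I-s_iA_i)v_i$. Then*
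$$\sum_is_i\|A_iv_i\|\le\sqrt{2\log\Big(1+a\sum_is_i\Big)}.$$

Fix $k\le K$ and assume inductively that $\|\hat w_j\|\le R$ for $j<k$. We bound first the errors, then the training time, and finally $\|\hat w_k\|$.

**Step 1: accuracy.** Apply (2) with $y\in\arg\min_B\widetilde F_l$. It shows that all iterates of tasks $l\le k$ have norm at most $R+2$. Since $R\ge8$, they are within $2R$ of every point of $B$.

For $j\le k$ and $w,w'$ in the ball of radius $2R$,
$$\|\nabla^2L_j(w)-H_j\|\le\delta',\qquad\|\nabla^2L_j(w)-\nabla^2L_j(w')\|\le\delta'.\tag{6}$$
On this ball, Taylor's theorem and (3) give
$$|\widetilde F_l-F_l|\le8\delta'R^2\le\varepsilon/100\qquad(l\le k).\tag{7}$$
As $\widetilde F_l(\hat w_l)\le\tau_l$, we conclude that $\mathrm{err}_l\le1.02\,\varepsilon$ for $l\le k$.

**Step 2: training time.** Let $t_l$ be the sum of the learning rates on task $l$. Put $\theta=\varepsilon/(20\mu)\le1/20$ and $\nu_l=1/(1+\theta l)$. We claim that
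$$\sum_{l\le m}t_l\le\frac{27}\varepsilon\sum_{l\le m}\nu_l\qquad(m\le k).\tag{8}$$
Subtract constants so that $\min L_j=0$. Assumption 3 then gives $L_j\le2\mu$ on $B$.

Consider a block of tasks $a,\dots,b$ with $b\le\min\{k,(1+\theta)a\}$. Put $v=\hat w_b-u_b$. We compare the iterates with the reflected point $y=u_b-v/2$, which has norm at most $2R$. Expanding $F_b$ at $u_b$ and using (6),
$$F_b(y)-F_b^*\le\tfrac14\mathrm{err}_b+\tfrac18\delta'\|v\|^2\le0.26\,\varepsilon.$$
For $l$ in the block, $lF_l(y)\le bF_b(y)$ and $bF_b^*\le bF_b(u_l)\le lF_l^*+2\mu(b-l)$. Hence
$$F_l(y)-F_l^*\le(1+\theta)\,0.26\,\varepsilon+2\mu\theta\le0.38\,\varepsilon.$$
By (7), $\widetilde F_l(y)\le\tau_l-\varepsilon/2$. So by (2), each step in the block reduces $\|w-y\|^2$ by at least $\eta\varepsilon$.

Write $t=\sum_{l=a}^bt_l$ and $\Delta=\hat w_b-\hat w_{a-1}$. Summing over the block gives $\|\frac32v\|^2\le\|\frac32v-\Delta\|^2-\varepsilon t$, that is, $3\langle v,\Delta\rangle\le\|\Delta\|^2-\varepsilon t$. Consequently,
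$$\begin{aligned}\|\hat w_b\|^2-\|\hat w_{a-1}\|^2&=2\langle v+u_b,\Delta\rangle-\|\Delta\|^2\\&\le2\|\Delta\|-\tfrac13\|\Delta\|^2-\tfrac23\varepsilon t\ \le\ 3-\tfrac23\varepsilon t.\end{aligned}\tag{9}$$

Partition $[m]$ greedily into blocks with $b=\lfloor(1+\theta)a\rfloor$, truncating the last one. A complete block has at least $(1+\theta a)/2$ tasks, each with $\nu_l\ge1/(2(1+\theta a))$. It thus contributes at least $1/4$ to $\sum\nu_l$. The number of blocks is at most $1+4\sum_{l\le m}\nu_l\le6\sum_{l\le m}\nu_l$. Summing (9) proves (8).

By summation by parts, (8) remains true when both sums are weighted by a nonnegative, nonincreasing sequence. In particular,
$$\sum_{l\le k}\frac{t_l}l\le\frac{27(1+\ell)}\varepsilon\le\frac{54\ell}\varepsilon.\tag{10}$$

**Step 3: a recursion for the distance.** Put $\xi_j=1+\|\hat w_j\|$. We claim that
$$\xi_m\le8\sqrt\ell+\delta'\sum_{l\le m}\frac{t_l}l\sum_{j=1}^{l-1}\xi_j\qquad(m\le k).\tag{11}$$
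Let $M_l=\sum_{j\le l}H_j$, which is nondecreasing in $l$. By (6), for $j<l$ and any iterate $w$ of task $l$,
$$\begin{aligned}\|\nabla Q_j(w)-\nabla L_j(u_l)-H_j(w-u_l)\|&\le\delta'\|\hat w_j-u_l\|\le\delta'\xi_j,\\ \|\nabla L_l(w)-\nabla L_l(u_l)-H_l(w-u_l)\|&\le2\delta'R.\end{aligned}$$
Since $\nabla F_l(u_l)=0$, a step on task $l$ takes the following form, with $s=\eta/l$ and $sM_l\preceq I$:
$$w^+=(I-sM_l)w+sM_lu_l-s\zeta,\qquad\|\zeta\|\le\delta'\Big(2R+\sum_{j=1}^{l-1}\xi_j\Big).\tag{12}$$

If $\|\hat w_m-u_m\|\le1$, then $\xi_m\le3$ and (11) holds. Otherwise let $v_0$ be the unit vector along $\hat w_m-u_m$. Then $\xi_m\le3+\langle v_0,\hat w_m\rangle$. Taylor's theorem at $u_m$ and (6) give
$$v_0^\top M_mv_0\le m(2\,\mathrm{err}_m+\delta')\le3K\varepsilon.$$

Number the steps of tasks $1,\dots,m$ in reverse order, starting from $0$. Let $s_i,A_i,u^{(i)},\zeta_i$ be the size, matrix, minimizer and perturbation in (12) at step $i$. The matrices $A_i$ are nonincreasing and at most $M_m$. Define $v_i$ as in Lemma 5, so that $\|v_i\|\le1$. Unrolling (12) back to $\hat w_0=0$ gives
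$$\langle v_0,\hat w_m\rangle=\sum_is_i\langle A_iv_i,u^{(i)}\rangle-\sum_is_i\langle v_i,\zeta_i\rangle\le\sum_is_i\|A_iv_i\|+\sum_is_i\|\zeta_i\|.$$
By Lemma 5 and (10), the first sum is at most $\sqrt{2\log(1+162K\ell)}\le4\sqrt\ell$. By (10) and (3), the term $2\delta'R$ in (12) contributes at most $108\delta'R\ell/\varepsilon\le\sqrt\ell$ to the second. The rest of the second sum is bounded by the double sum in (11). This proves (11).

**Step 4: solving the recursion.** Let $X_0=Y_0=8\sqrt\ell$ and
$$X_m=X_{m-1}+\delta't_mY_{m-1},\qquad Y_m=\frac1{m+1}\sum_{j=0}^mX_j.$$
By (11) and induction, $\xi_m\le X_m$. Define
$$\beta_0=0,\qquad\beta_m=\sqrt{27\delta'm\nu_m/\varepsilon},\qquad V_m=\max\Big\{\frac{X_m}{1+\beta_m},\,Y_m\Big\}.$$
The sequence $\beta_m$ increases, while $\beta_m/m$ decreases. Put $U=(1+\delta't_m/\beta_m)V_{m-1}$. Then $X_m\le(1+\beta_m)U$, and so $Y_m=(mY_{m-1}+X_m)/(m+1)\le(1+\beta_m/m)U$. Thus
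$$V_m\le V_{m-1}\exp\Big(\frac{\delta't_m}{\beta_m}+\frac{\beta_m}m\Big).$$
Let $G=\sum_{m\le k}\beta_m/m$. Weighting (8) by $1/\beta_m$ gives $\sum_{m\le k}\delta't_m/\beta_m\le G$. Also $\beta_k\le G$. Hence $X_k\le8\sqrt\ell\,e^{3G}$. Finally, $\operatorname{arsinh}t\le\log(1+2t)$ yields
$$G\le\sqrt{\frac{27\delta'}\varepsilon}\int_0^K\frac{dt}{\sqrt{t(1+\theta t)}}=2\sqrt{\frac{27\delta'}{\varepsilon\theta}}\operatorname{arsinh}\sqrt{\theta K}\le47\,\Gamma(\delta',\varepsilon).$$
By (3), $\|\hat w_k\|\le X_k\le R$. This closes the induction. ∎

### A.5 Proof of Lemma 5

Put $A_n=0$, $E_i=v_i^\top A_iv_i$ and $\sigma_i=1/a+\sum_{j<i}s_j$. Since $0\preceq I-s_iA_i\preceq I$ and $A_{i+1}\preceq A_i$,
$$\|v_{i+1}\|^2\le\|v_i\|^2-s_iE_i,\qquad E_{i+1}\le E_i-s_i\|A_iv_i\|^2.$$
The nonnegative quantity $\|v_i\|^2+\sigma_iE_i$ is initially at most $2$. It decreases by at least $\sigma_{i+1}s_i\|A_iv_i\|^2$ at step $i$. By the Cauchy–Schwarz inequality,
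$$\Big(\sum_is_i\|A_iv_i\|\Big)^2\le2\sum_i\frac{s_i}{\sigma_{i+1}}\le2\log\frac{\sigma_n}{\sigma_0}.\qquad∎$$

## B Proof of Theorem 2

**Lower bound with exact Hessians.** If $\min\{K,\sqrt{\mu/\rho}\}<32$, use Lemma 2. Otherwise, by monotonicity in $K$, it suffices to prove $\mathcal E_K\ge2^{-36}\rho K$ for $32\le K\le\sqrt{\mu/\rho}$. Use Version B with
$$\varepsilon=2^{-36}\rho K,\quad n=\lceil\log_{32}K\rceil,\quad h_i=2^{i-16}\rho K,\quad m_i=\lceil2^{-i-2}K\rceil,\quad\bar k_i=K.$$
The requirements of Version B hold, and $h_n\le2^{-15}\rho K^{6/5}\le\mu/4$. We have $b_i=2^{-31}\rho K^2\le\mu/2$, so $q_i=1$ and $J_i=\lceil2^{-i-3}K\rceil$. The number of tasks is
$$2+\sum_{i=1}^n(1+2J_i+m_i)\le K/2+4n+2\le K.$$
By Lemma 3, every schedule either fails a round or has test error at least $2^{5n-29}\rho\ge2^{-29}\rho K>\varepsilon$.

**General lower bound.** The class of instances grows with $\delta$ and with $\rho$. If $\rho\ge\delta$, use the bound just proved. Otherwise use Theorem 1 and Lemma 1(a).

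**Upper bound.** Take $R=8e\sqrt\ell$, so that $\delta'=\delta+4\rho R\le87\bar\delta\sqrt\ell$. Put
$$\varepsilon=C_1\min\{\delta'K,\ \ell\sqrt{\delta'\mu}\},\qquad C_1=51200\,e^2.$$
Then $\varepsilon\le C\Phi\ell^{5/4}$, and we may assume $\varepsilon\le\mu$. This forces $\delta'\le\mu$, so $\varepsilon\ge C_1\delta'\ell=800\delta'R^2$. Using $\log(1+t)\le t$ and $\log(1+\sqrt K)\le\ell$, we also get
$$\Gamma(\delta',\varepsilon)\le\min\Big\{\sqrt{\delta'K/\varepsilon},\ \ell\sqrt{\delta'\mu}/\varepsilon\Big\}\le C_1^{-1/2}\le\frac1{141}.$$
Thus (3) holds and Lemma 4 applies. ∎

## C Proof of Proposition 1

Let $n=4+\lceil\ell\rceil$ and $m=\lfloor K/(4n)\rfloor$. For large $K$, $m\ge K/(8n)$. Use Version A with
$$m_i=m,\qquad h_0=\dots=h_n=\delta m\le\mu/4,\qquad\bar k_i=K,\qquad\varepsilon=2^{-23}\delta K/n^2.$$
Since $K^2\le\kappa$, we have $q_i=1$. All $J_i$ equal a number $J$ with $K/(32n)\le J\le1+K/(16n)$. Put $2J$ rounds in each wait. For large $K$ there are at most $K/2+5n+2\le K$ tasks, and we pad with zero tasks.

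If a schedule fails at least $J$ rounds in some wait, then $\sum_k\mathrm{err}_k\ge J\varepsilon\ge K\varepsilon/(32n)$. Otherwise Lemma 3 gives test error at least $8\delta mK\ge K\varepsilon$. In both cases the average error is at least $2^{-28}\delta K/n^3$. ∎

## D Proof of Proposition 2

At distance $r$ from $\hat w_j$, Assumptions 1 and 2 give
$$\|\nabla Q_j-\nabla L_j\|\le\delta r+\rho r^2/2,\qquad|Q_j-L_j|\le\delta r^2/2+\rho r^3/6.\tag{13}$$

(a) Let $T=\lfloor\mu/(4\delta+8\rho)\rfloor$. If $T=0$, then $\mathrm{err}_k\le\mu/2\le2\delta+4\rho$. Otherwise assume inductively that the earlier anchors have norm at most $3$. By (13), $\|\nabla\widetilde F_k(u_k)\|\le4\delta+8\rho$. The gradient step is nonexpansive, so
$$\|\hat w_k-u_k\|\le1+(T/\mu)(4\delta+8\rho)\le2.$$
Hence $\|\hat w_k\|\le3$, which closes the induction.

The surrogate decreases along the iterates, so summing (2) with $y=u_k$ gives
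$$\widetilde F_k(\hat w_k)-\widetilde F_k(u_k)\le\frac\mu{2T}\le4\delta+8\rho.$$
On the ball of radius $3$, (13) gives $|\widetilde F_k-F_k|\le18\delta+36\rho$. Therefore $\mathrm{err}_k\le40\delta+80\rho$.

(b) We may assume $\varepsilon\le\mu$. Let $w^*\in B$ be a common minimizer, and assume inductively that $\|\hat w_j-w^*\|\le1$ for $j<k$. By (13), $|\widetilde F_k-F_k|\le8\delta+\frac{32}3\rho\le\varepsilon/2$ on the ball of radius $2$. Thus $\widetilde F_k(w^*)\le\tau_k$, and by (2) no step increases the distance to $w^*$. This closes the induction. Finally,
$$F_k(\hat w_k)\le\tau_k+\varepsilon/2\le F_k^*+2\varepsilon.\qquad∎$$
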